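# Global convergence of an adaptive augmented Lagrangian method with subquadratic targets under an error bound or subanalytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adaptive augmented Lagrangian trust region method of Curtis, Jiang, and Robinson. When the penalty parameter vanishes, their theorem guarantees optimality only if the number of penalty reductions between multiplier updates is bounded. We remove this hypothesis without changing the algorithm. We assume twice continuously differentiable data, bounded iterates, and feasibility targets that decrease with order less than two. We also restrict the steps and multiplier estimates in a way that admits exact subproblem solutions and first-order estimates. If, at each feasible limit point, the constraints are subanalytic or satisfy a local error bound, then either all limit points of the entire iterate sequence are infeasible stationary points, or all are approximate KKT points. Each one at which the error bound holds is a KKT point. If the error bound holds at all feasible limit points, then the multipliers need no safeguard. The order two is sharp.

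**Keywords** Nonlinear optimization · Augmented Lagrangians · Steering methods · Error bounds · Sequential optimality conditions

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30 · 90C46

## 1 Introduction

Augmented Lagrangian (AL) methods, which go back to Hestenes [15] and Powell [21], traditionally change the penalty parameter only after a nonlinear subproblem has been solved approximately. Their global convergence theory rests on this structure. For safeguarded methods, feasible limit points of the subproblem solutions are approximate KKT (AKKT) points [2,8], even when the safeguard is allowed to grow [7]. With a fixed safeguard, they are KKT points under a local error bound [4,16]. Curtis, Jiang, and Robinson [13] gave up this structure for the sake of efficiency. Building on steering rules for exact penalty methods [9], their method may reduce the penalty parameter $\mu$ during the computation of any step.

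The price was a weaker convergence theorem. If $\mu$ vanishes and the iterates approach feasibility, then [13, Theorem 3.14] asserts optimality only along a subsequence, and only if the number of reductions of $\mu$ between consecutive multiplier updates is bounded. The authors point out that they cannot otherwise guarantee optimality, even under the Mangasarian–Fromovitz constraint qualification (MFCQ), and they suggest altering the algorithm. The theorem for the later line search variant [12] has the same hypothesis. We show in Sect. 4 that this hypothesis can fail even for the problem of minimizing $\frac12x^2$ subject to $x=0$.

In this paper we prove that the algorithm needs no alteration. Its feasibility targets eventually obey $t_{j+1}=t_j^{1+\epsilon}$. We take $\epsilon<1$, which includes the value $\epsilon=\frac12$ tested in [13], and we restrict the choice of inexact steps and multiplier estimates (Assumption 3.2). For twice continuously differentiable data and bounded iterates, either all limit points are infeasible stationary points or the following statements hold.

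- Suppose that, at each feasible limit point, the constraints are subanalytic or satisfy an error bound. Then *every* limit point of the *entire* sequence is an AKKT point. It is a KKT point if the error bound or the cone-continuity property holds there (Theorem 3.13).
- Suppose that the error bound holds at each feasible limit point, as it does under the MFCQ. Then every limit point is a KKT point, and the computed primal-dual pairs reach any positive KKT tolerance. This remains true if the bound on the multipliers is removed (Corollary 3.14).

To our knowledge, these are the first optimality guarantees for this method that assume nothing about the behavior of the penalty parameter. Compared with the error bound results in [4,16], they cover all iterates rather than only subproblem solutions, and the multipliers are not confined to a bounded set. On the other hand, our AKKT statement uses a regularity condition that the traditional results do not need.

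The remainder of the paper has four sections. Section 2 recalls the algorithm, and Sect. 3 contains the analysis. Section 4 gives two examples, one of which shows that the results fail for every $\epsilon\ge1$. Section 5 concludes.

Other recent AL methods with adaptive updates or a single loop are analyzed in [18,19]. Łojasiewicz inequalities for the constraint violation were used in the analysis of AL methods in [6]. Our merit function borrows the concave reparametrization that is familiar from the Kurdyka–Łojasiewicz theory of descent methods [1,17].

*Notation* All norms are Euclidean. We write $f_k:=f(x_k)$, and likewise for other functions. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the problem and the run, but not on the iteration or on the current value of $\mu$.

## 2 The adaptive augmented Lagrangian algorithm

Consider the problem

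$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in B:=\{x:l\le x\le u\},\tag{2.1}$$

with feasible set $\mathcal F$. Let $g:=\nabla f$, and let $J$ be the Jacobian of $c:\mathbb R^n\to\mathbb R^m$. Define

$$\ell(x,y):=f(x)-c(x)^Ty,\qquad v(x):=\tfrac12\|c(x)\|^2,\qquad \mathcal L(x,y,\mu):=\mu\ell(x,y)+v(x).$$

With $\pi(x,y,\mu):=y-c(x)/\mu$, we have

$$\nabla_x\mathcal L(x,y,\mu)=\mu\nabla_x\ell(x,y)+J(x)^Tc(x)=\mu\nabla_x\ell(x,\pi(x,y,\mu)).\tag{2.2}$$

Let $P$ be the projection onto $B$, let $N_B$ be the normal cone, and put $R(x,a):=\|P[x-a]-x\|$. For $x\in B$, we use the standard facts

$$|R(x,a)-R(x,a')|\le\|a-a'\|,\tag{2.3}$$

$$\alpha R(x,a)\le R(x,\alpha a)\le R(x,a)\quad\text{for }\alpha\in(0,1],\tag{2.4}$$

$$(a+d)^T(z-x-d)\ge0\quad\text{for all }z\in B,\text{ where }d=P[x-a]-x.\tag{2.5}$$

The residuals $F_{\rm L}(x,y)$, $F_{\rm FEAS}(x)$, and $F_{\rm AL}(x,y,\mu)$ are the vectors $P[x-a]-x$ with $a=\nabla_x\ell(x,y)$, $a=J(x)^Tc(x)$, and $a=\nabla_x\mathcal L(x,y,\mu)$, respectively.

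A point $\bar x\in B$ is an *infeasible stationary point* if $F_{\rm FEAS}(\bar x)=0$ and $c(\bar x)\ne0$. A point $\bar x\in\mathcal F$ is a *KKT point* if $F_{\rm L}(\bar x,y)=0$ for some $y$, and we then call $(\bar x,y)$ a *KKT pair*. It is an *AKKT point* if $F_{\rm L}(x^\nu,\lambda^\nu)\to0$ for some $\lambda^\nu\in\mathbb R^m$ and $x^\nu\in B$ with $x^\nu\to\bar x$. Since $N_B(x)\subseteq N_B(\bar x)$ for $x\in B$ near $\bar x$, such a point satisfies the AKKT condition of [3]. It is therefore a KKT point if it has the cone-continuity property, which is the weakest constraint qualification with this effect [5].

In iteration $k$, the predicted reductions in $v$ and $\mathcal L$ along a step $s$ are

$$\Delta q_v(s):=v_k-\tfrac12\|c_k+J_ks\|^2,$$

$$\Delta q(s;\mu):=\Delta q_v(s)-\mu\big(\nabla_x\ell(x_k,y_k)^Ts+\tfrac12s^T\nabla^2_{xx}\ell(x_k,y_k)s\big).$$

Two Cauchy steps are used. Each has the form $P[x_k-\alpha a]-x_k$, where $\alpha$ is the largest element of $\{1,\gamma,\gamma^2,\dots\}$ that passes two tests.

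- For $\bar r_k$, one takes $a=J_k^Tc_k$ and requires $\|\bar r_k\|\le\theta_k$ and $\Delta q_v(\bar r_k)\ge-\varepsilon_ra^T\bar r_k$.
- For $\bar s$, one takes $a=\nabla_x\mathcal L(x_k,y_k,\mu)$ and requires $\|\bar s\|\le\Theta$ and $\Delta q(\bar s;\mu)\ge-\frac12(\varepsilon_k+\varepsilon_r)a^T\bar s$.

The number $\varepsilon_k\in[0,\varepsilon_r)$ and the number $\Gamma_k\in(1,2]$ below are by-products of computing $\bar r_k$; see [13, Algorithm 2 and Lemma 3.3]. Only their ranges matter here.

**Algorithm 1** ([13, Algorithm 4]) Choose $\{\gamma,\gamma_\mu,\gamma_t,\gamma_T,\gamma_\delta,\kappa_1,\kappa_2,\kappa_3,\kappa_t,\varepsilon_r,\eta_s,\eta_{vs}\}\subset(0,1)$ with $\eta_s\le\eta_{vs}$. Choose $\Gamma_\delta>1$ and positive $\delta,\delta_R,\epsilon,Y,\mu_{-1},\delta_0,t_0,t_1,T_1$. Choose $x_0\in B$, $y_0$, and $Y_1\ge\max\{Y,\|y_0\|\}$. Set $k_0:=0$ and $j:=1$. For $k=0,1,\dots$, do the following.

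1. Stop if $(x_k,y_k)$ is a KKT pair or $x_k$ is an infeasible stationary point.

2. Set $\theta_k:=\min\{\delta_k,\delta\|F_{\rm FEAS}(x_k)\|\}$. Find a steering step $r_k$ with $x_k+r_k\in B$, $\|r_k\|\le\theta_k$, and $\Delta q_v(r_k)\ge\kappa_2\Delta q_v(\bar r_k)$. Set $\mu:=\mu_{k-1}$.

3. If $F_{\rm AL}(x_k,y_k,\mu)=0$, replace $\mu$ by $\gamma_\mu\mu$ and repeat Step 3. Otherwise, set $\Theta:=\Gamma_k\min\{\delta_k,\delta\|F_{\rm AL}(x_k,y_k,\mu)\|\}$ and find a trial step $s$ with $x_k+s\in B$, $\|s\|\le\Theta$, and $\Delta q(s;\mu)\ge\kappa_1\Delta q(\bar s;\mu)$. If
$$\Delta q_v(s)\ge\min\{\kappa_3\Delta q_v(r_k),\,v_k-\tfrac12(\kappa_tt_j)^2\},\tag{2.6}$$
set $(s_k,\mu_k):=(s,\mu)$. If not, replace $\mu$ by $\gamma_\mu\mu$ and repeat Step 3.

4. Let $\rho_k:=[\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_k+s_k,y_k,\mu_k)]/\Delta q(s_k;\mu_k)$. If $\rho_k<\eta_s$, set $x_{k+1}:=x_k$ and $\delta_{k+1}:=\gamma_\delta\delta_k$. Otherwise the iteration is *successful*: set $x_{k+1}:=x_k+s_k$, and let $\delta_{k+1}$ be $\max\{\delta_R,\Gamma_\delta\delta_k\}$ if $\rho_k\ge\eta_{vs}$ and $\max\{\delta_R,\delta_k\}$ if not.

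5. Set $y_{k+1}:=y_k$. If $\|c_{k+1}\|\le t_j$, find $\widehat y_{k+1}$ with
$$\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|\le\min\{\|F_{\rm L}(x_{k+1},y_k)\|,\|F_{\rm L}(x_{k+1},\pi(x_{k+1},y_k,\mu_k))\|\}.\tag{2.7}$$
If, in addition,
$$\min\{\|F_{\rm L}(x_{k+1},\widehat y_{k+1})\|,\|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|\}\le T_j,\tag{2.8}$$
then set $k_j:=k+1$ and
$$t_{j+1}:=\min\{\gamma_tt_j,t_j^{1+\epsilon}\},\quad T_{j+1}:=\gamma_T\min\{1,\mu_k\}T_j,\quad Y_{j+1}:=\max\{Y,t_{j-1}^{-\epsilon}\},\tag{2.9}$$
reset $y_{k+1}$ to the point of the segment $[y_k,\widehat y_{k+1}]$ nearest to $\widehat y_{k+1}$ with norm at most $Y_{j+1}$, and increase $j$ by one.

As in [13], the initial values are understood to make $\{Y_j\}$ nondecreasing. The theory in [13] has $Y<\infty$, while the experiments there use $Y=\infty$. We allow both.

We call the iterations $k_{j-1}\le k<k_j$ *stage* $j$, and we write $\mu_{(j)}:=\mu_{k_j-1}$ for the penalty parameter at its end. Each value that $\mu$ takes in Step 3 is *tried*, and a value that is replaced is *rejected*. From (2.2), (2.4), (2.7), and (2.8),

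$$\|F_{\rm L}(x_{k_j},\widehat y_{k_j})\|\le T_j/\min\{1,\mu_{(j)}\}.\tag{2.10}$$

In this notation, the hypothesis of [13, Theorem 3.14(iii)] is that, for some integer $p$,

$$\mu_{(j)}\ge\gamma_\mu^p\,\mu_{(j-1)}\quad\text{for all large }j.\tag{2.11}$$

## 3 Global convergence

The next two assumptions are in force throughout this section.

**Assumption 3.1** *The functions $f$ and $c$ are twice continuously differentiable, and Algorithm 1 generates an infinite bounded sequence $\{x_k\}$.*

Fix $M_J>0$ and $\varrho>0$ such that $\|J_k\|\le M_J$ and $\|r_k\|\le\varrho\|F_{\rm FEAS}(x_k)\|$ for all $k$. One may always take $\varrho=\delta$, and one may take $\varrho=1$ if $r_k=\bar r_k$ for all $k$. For $\Omega>0$, put $\tau(\Omega):=\min\{1,2(1-\varepsilon_r)/\Omega\}$.

**Assumption 3.2** *The options in Algorithm 1 are chosen as follows.*

*(i) The exponent satisfies $\epsilon\in(0,1)$.*

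*(ii) For some $\kappa_y\ge1$, each $\widehat y_{k+1}$ either equals $\pi(x_{k+1},y_k,\mu_k)$ or has norm at most $\max\{\kappa_y,\|y_k\|\}$.*

*(iii) Either there is $\kappa_s\in(\kappa_3,1]$ such that every trial step satisfies*

$$\Delta q(s;\mu)\ge\kappa_s\Delta q(\tilde r;\mu),\quad\text{where }\tilde r:=\frac{\Theta}{\max\{\Theta,\|r_k\|\}}\,r_k,\tag{3.1}$$

*or else*

$$\kappa_3<\tfrac12\kappa_1\varepsilon_r\gamma\min\{1,\tau(M_J^2)/\varrho\}.\tag{3.2}$$

Part (ii) admits the rule implemented in [13], which takes the better of $y_k$ and $\pi$. It also admits any bounded sequence of estimates. Condition (3.1) holds with $\kappa_s=1$ if $s$ solves its trust region subproblem globally. It also holds if $s$ is the better of $\bar s$ and $\tilde r$ for the model, or any improvement on that step. Under (3.2), all steps allowed by the algorithm are covered.

### 3.1 A regularity condition

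We say that the *error bound* holds at $\bar x\in\mathcal F$ if $\operatorname{dist}(x,\mathcal F)\le C\|c(x)\|$ for all $x\in B$ near $\bar x$. It is implied by the MFCQ [22], which states that $J(\bar x)^Ty\in N_B(\bar x)$ only for $y=0$.

Most of our analysis needs much less. We say that $\bar x\in\mathcal F$ satisfies the *Hölder step condition* with exponent $\sigma\in[1,2)$ if, for each $x\in B$ near $\bar x$, there is $z\in B$ with

$$\|c(x)+J(x)(z-x)\|\le\tfrac14\|c(x)\|\quad\text{and}\quad\|z-x\|\le C\|c(x)\|^{2-\sigma}.\tag{3.3}$$

**Assumption 3.3** *Every feasible limit point of $\{x_k\}$ satisfies the Hölder step condition.*

This assumption is not a constraint qualification. By the next lemma, it holds for all analytic or semialgebraic constraints, however degenerate they are.

**Lemma 3.1** *Let $\bar x\in\mathcal F$.*

*(i) The error bound at $\bar x$ implies the Hölder step condition with $\sigma=1$.*

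*(ii) If $c$ is subanalytic near $\bar x$, then the Hölder step condition holds for some $\sigma$.*

*(iii) Under the Hölder step condition, there is $\kappa>0$ such that*

$$R\big(x,J(x)^T(c(x)-w)\big)\ge\kappa\|c(x)\|^\sigma$$

*for all $x\in B$ near $\bar x$ and all $w$ with $\|w\|\le\frac12\|c(x)\|$.*

*Proof* For (i), let $z$ be a feasible point nearest to $x$. Taylor's theorem gives $\|c(x)+J(x)(z-x)\|\le C\|z-x\|^2\le C\|c(x)\|^2$, so (3.3) holds near $\bar x$.

For (ii), we use three facts about globally subanalytic sets and functions [14]. They are closed under first-order definitions. A point in the closure of such a set is the endpoint of a continuous subanalytic curve in the set. Finally, a bounded subanalytic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/N}$ for some integer $N\ge1$.

Let $X$ be the intersection of $B$ with a small closed ball about $\bar x$. For $x\in X$, let $D(x)$ be the smaller of $1$ and the distance from $x$ to the closed set of those $z\in B$ that satisfy the first inequality in (3.3). Then $D$ vanishes at feasible points. The function

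$$G(t):=\sup\{D(x):x\in X,\ \|c(x)\|\le t\}$$

is subanalytic and nondecreasing. It suffices to show that $G(t)\to0$ as $t\downarrow0$, since then $G(t)\le Ct^{2-\sigma}$ for some $\sigma\in[1,2)$ and all small $t$.

Suppose otherwise. Then, for some $\zeta>0$, the set $\{x\in X:D(x)\ge\zeta\}$ has a feasible point in its closure. Hence there is a curve $x(t)$ that lies in this set for $t>0$ and has $x(0)\in\mathcal F$. After replacing $t$ by a power of $t$, both $x(t)$ and $c(x(t))$ are analytic at $0$. Thus $c(x(t))=t^p\bar c+O(t^{p+1})$ with $\bar c\ne0$ and $p\ge1$. The point $\tilde z:=x(t)-(t/p)x'(t)$ satisfies

$$c(x(t))+J(x(t))(\tilde z-x(t))=c(x(t))-\frac tp\,\frac{d}{dt}c(x(t))=O(t^{p+1}).$$

The slack of $x(t)$ in any finite bound is either identically zero or equal to $\beta t^q+O(t^{q+1})$ with $\beta>0$ and $q\ge0$. The slack of $\tilde z$ is then zero or $\beta(1-q/p)t^q+O(t^{q+1})$. The latter is positive for small $t$ if $q<p$, and it is $O(t^{p+1})$ if $q\ge p$. Therefore $z:=P[\tilde z]$ differs from $\tilde z$ by $O(t^{p+1})$, and it satisfies the first inequality in (3.3) for small $t$. Since $\|z-x(t)\|=O(t)$, this contradicts $D(x(t))\ge\zeta$.

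For (iii), we may assume that $0<\|c\|\le1$, where the argument $x$ is suppressed. Take $z$ from (3.3), and let $e:=c+J(z-x)$, $a:=J^T(c-w)$, and $d:=P[x-a]-x$. By (2.5),

$$\tfrac18\|c\|^2\le(c-w)^T(c-e)=a^T(x-z)\le\|d\|\,(\|a\|+\|z-x\|)\le C\|d\|\,\|c\|^{2-\sigma}.\qquad\square$$

With $w=0$, parts (i) and (iii) give the known passage from the error bound to a Polyak–Łojasiewicz inequality [4]. We need the shift $w$ because the multipliers may be unbounded.

### 3.2 Multipliers, steps, and feasibility

The case of finitely many multiplier updates is settled in [13].

**Lemma 3.2** ([13, Lemmas 3.8 and 3.9]) *If $j$ is increased only finitely often, then every limit point of $\{x_k\}$ is an infeasible stationary point.*

This covers $Y=\infty$, since such a run is also generated by a large finite $Y$. From here to the end of Sect. 3.3, we suppose that Assumption 3.3 holds and that there are infinitely many stages. Then $t_j\to0$, $T_j\to0$, and $t_{j+1}=t_j^{1+\epsilon}$ for large $j$. If $Y<\infty$, then for large $j$ we also have

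$$t_jY_{j+1}=t_{j-1}\quad\text{and}\quad t_jY_{j+1}^2=t_{j-1}^{1-\epsilon}.\tag{3.4}$$

The possible values of $\mu$ are $m_i:=\gamma_\mu^i\mu_{-1}$ for $i\ge0$. Define

$$\omega_k:=\max\{\kappa_y,\|y_0\|,\dots,\|y_k\|\}\quad\text{and}\quad W_i:=\sup\{\omega_k:\mu_{k-1}\ge m_i\}.$$

The sequence $\{W_i\}$ is nondecreasing. If $m_i$ is tried in iteration $k$, then $\omega_k\le W_i$. If $\mu_k=m_i$, then also $\omega_{k+1}\le W_i$.

The properties $\mu\|y\|\to0$ and $\mu\|y\|^2\to0$ are used in [11] and [7], respectively. We need a summable version with the third power.

**Lemma 3.3** *We have $\sum_im_iW_i<\infty$. If $Y<\infty$, then $\sum_im_iW_i^3<\infty$.*

*Proof* The sequence $\{\omega_k\}$ changes only at the indices $k_j$. Let $D_j:=\omega_{k_j}-\omega_{k_j-1}$. Assumption 3.2(ii) and Step 5 give $D_j\le\min\{t_j/\mu_{(j)},Y_{j+1}\}$. Moreover, $W_i\le\omega_0+\sum_{j:\,\mu_{(j)}\ge m_i}D_j$. Exchanging the order of summation, we find for $\beta>0$ that

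$$\sum_im_i^\beta W_i\le\frac1{1-\gamma_\mu^\beta}\Big(m_0^\beta\omega_0+\sum_j\mu_{(j)}^\beta D_j\Big).$$

For $\beta=1$, the last sum is at most $\sum_jt_j<\infty$. For $\beta=\frac13$ and $Y<\infty$, its terms are at most $(t_jY_{j+1}^2)^{1/3}$, which is summable by (3.4) because $\epsilon<1$. Hence the numbers $m_i^{1/3}W_i$ are summable, and so are their cubes. □

In particular, $\mu\omega_k\le C$ for every value $\mu$ tried in iteration $k$. Write

$$\phi_k:=\|F_{\rm FEAS}(x_k)\|,\qquad\chi_k(\mu):=\|F_{\rm AL}(x_k,y_k,\mu)\|,\qquad\chi_k:=\chi_k(\mu_k).$$

By (2.2) and (2.3),

$$|\chi_k(\mu)-\phi_k|\le C\mu\omega_k.\tag{3.5}$$

The Hessian of the model in $\Delta q(\cdot;\mu)$ has norm at most $\Omega_k(\mu):=M_J^2+C\mu\omega_k$, which is bounded. The following Cauchy estimates are of a standard type [20].

**Lemma 3.4** *Every Cauchy step $\bar s$ satisfies*

$$\|\bar s\|\ge\gamma\min\{\Theta,\tau(\Omega_k(\mu))\chi_k(\mu)\}.\tag{3.6}$$

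*Moreover, there is $\kappa_d>0$ such that, for all $k$,*

$$\Delta q_v(r_k)\ge\kappa_d\phi_k\theta_k,\tag{3.7}$$

$$\mathcal L(x_k,y_k,\mu_k)-\mathcal L(x_{k+1},y_k,\mu_k)\ge\kappa_d\chi_k\|x_{k+1}-x_k\|.\tag{3.8}$$

*Proof* Let $a:=\nabla_x\mathcal L(x_k,y_k,\mu)$, $d(\alpha):=P[x_k-\alpha a]-x_k$, $\chi:=\chi_k(\mu)$, and $\tau:=\tau(\Omega_k(\mu))$. For $\alpha\in(0,1]$, (2.5) and (2.4) give

$$-a^Td(\alpha)\ge\|d(\alpha)\|^2/\alpha\ge\chi\|d(\alpha)\|.\tag{3.9}$$

By the first inequality, the decrease test is passed whenever $\alpha\le\tau$.

Write $\bar s=d(\bar\alpha)$. If $\bar\alpha=1$, then $\|\bar s\|=\chi$. Otherwise $\bar\alpha/\gamma$ failed a test, so $\|d(\bar\alpha/\gamma)\|>\Theta$ or $\bar\alpha>\gamma\tau$. In each case (2.4) yields (3.6).

Since $\Theta\le2\delta\chi$, it follows from (3.6) and (3.9) that $\Delta q(\bar s;\mu)\ge\frac12\varepsilon_r\chi\|\bar s\|\ge\chi\Theta/C$. Steps 3 and 4 now give (3.8). The same argument applied to $\bar r_k$ gives (3.7). □

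The next lemma quantifies when steering can act. Its constant does not depend on the trust region radius.

**Lemma 3.5** *If $\mu$ is rejected in iteration $k$ of stage $j$, then $\phi_k\le C\mu\omega_k$. If also $\chi_k(\mu)>0$, then $t_j\le C(\|c_k\|+\mu\omega_k)$.*

*Proof* If the first claim fails, then there is a sequence of rejected pairs $(k,\mu)$ with $\mu\omega_k/\phi_k\to0$. Along it, $\mu\omega_k\to0$, and (3.5) gives $\chi_k(\mu)=(1+o(1))\phi_k>0$. Thus a trial step $s$ was computed and violated (2.6), and $(1-o(1))\theta_k\le\Theta\le3\theta_k$. By (3.7) and the boundedness of $\theta_k$, uniformly for $\|d\|\le3\theta_k$,

$$|\Delta q(d;\mu)-\Delta q_v(d)|\le C\mu\omega_k\theta_k=o(\Delta q_v(r_k)).\tag{3.10}$$

Suppose that (3.1) holds. We have $\tilde r=\beta r_k$ with $\beta\le1$ and $\beta\to1$. Concavity gives $\Delta q_v(\tilde r)\ge\beta\Delta q_v(r_k)$. By (3.10), $\Delta q_v(s)\ge(\kappa_s-o(1))\Delta q_v(r_k)$. So (2.6) eventually holds, a contradiction.

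Suppose instead that (3.2) holds, and let $a$ and $\bar\alpha$ be as in the preceding proof. Applying (2.5) with $z=x_k+r_k$, and then (3.9), we obtain

$$-a^Tr_k\le-a^T\bar s+\frac{\|\bar s\|\|r_k\|-\|\bar s\|^2}{\bar\alpha}\le\max\Big\{1,\frac{\|r_k\|}{\|\bar s\|}\Big\}(-a^T\bar s).$$

The left side is at least $\Delta q_v(r_k)-C\mu\omega_k\theta_k=(1-o(1))\Delta q_v(r_k)$. Since $\|r_k\|\le\min\{\theta_k,\varrho\phi_k\}$, (3.6) gives

$$\|\bar s\|\ge(\gamma-o(1))\min\{1,\tau(M_J^2)/\varrho\}\,\|r_k\|.$$

Finally, $\Delta q(s;\mu)\ge\frac12\kappa_1\varepsilon_r(-a^T\bar s)$. With (3.10), these bounds show that the lower limit of $\Delta q_v(s)/\Delta q_v(r_k)$ is at least the right side of (3.2). Again (2.6) eventually holds, a contradiction.

For the second claim, failure of (2.6) implies $\kappa_tt_j<\|c_k+J_ks\|$. By (3.5) and the first claim, $\|s\|\le2\delta\chi_k(\mu)\le C\mu\omega_k$. □

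We use the following elementary fact to reach all limit points.

**Lemma 3.6** *Suppose that $a_k\ge0$, that $\sum_ka_k\|x_{k+1}-x_k\|<\infty$, and that $\{x_k\}$ does not converge. Then every limit point $\bar x$ is the limit of a subsequence along which $a_k\to0$.*

*Proof* Otherwise, there is $\zeta>0$ such that $a_k\ge\zeta$ for all large $k$ with $\|x_k-\bar x\|\le\zeta$. The steps that start in this ball then have finite total length. Take an iterate within $\zeta/2$ of $\bar x$, so late that the remaining length is below $\zeta/2$. By induction, all later iterates lie in the ball. The sequence therefore has finite length and converges, a contradiction. □

**Lemma 3.7** *The sequence $\mathcal L_k:=\mathcal L(x_k,y_k,\mu_k)$ converges, $\sum_k\chi_k\|x_{k+1}-x_k\|<\infty$, and $c_k\to0$.*

*Proof* We have

$$\mathcal L_{k+1}-\mathcal L(x_{k+1},y_k,\mu_k)=\mu_k(y_k-y_{k+1})^Tc_{k+1}+(\mu_{k+1}-\mu_k)\ell(x_{k+1},y_{k+1}).$$

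The first term vanishes unless $k+1=k_j$, and then its magnitude is at most $2\mu_k\omega_{k+1}t_j\le Ct_j$. The second vanishes unless $\mu_k=m_i>\mu_{k+1}$, which happens at most once for each $i$, and then its magnitude is at most $Cm_iW_i$. Both terms are thus absolutely summable. Since $\{\mathcal L_k\}$ is bounded, (3.8) yields the first two claims. As $\|x_{k+1}-x_k\|\le2\delta\chi_k$, we also get $x_{k+1}-x_k\to0$.

Recall that $c_{k_j}\to0$. Hence the last claim holds if $\{x_k\}$ converges. It also holds if $\mu_k\to0$, because then $\mathcal L_k-v_k\to0$ by Lemma 3.3.

It remains to consider a nonconvergent sequence with $\mu_k$ eventually constant. Let $\bar x$ be an infeasible limit point. By Lemma 3.6, $x_k\to\bar x$ and $\chi_k\to0$ along a subsequence. Replace each of its indices $k$ by the index that follows the last successful iteration before $k$. The new indices tend to infinity, since there are infinitely many successful iterations. For large $k$ the replacement changes neither $x_k$ nor $y_k$, because no late stage can end near $\bar x$. We may therefore assume that $\delta_k\ge\delta_R$ along the subsequence.

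Along it, $s_k\to0$ and so $\Delta q_v(s_k)\to0$, whereas $v_k-\frac12(\kappa_tt_j)^2\to v(\bar x)>0$. Now (2.6) and (3.7) force $\phi_k\to0$. Thus every infeasible limit point is an infeasible stationary point.

By Lemma 3.1(iii) with $w=0$, no such point lies near a feasible limit point. The feasible limit points therefore form a nonempty, open, and closed subset of the set of all limit points. That set is connected, because $\{x_k\}$ is bounded and $x_{k+1}-x_k\to0$. Hence all limit points are feasible. □

We now cover the compact set of limit points by finitely many neighborhoods from Lemma 3.1(iii) and take the largest exponent. This gives $\kappa_L>0$ and $\sigma\in[1,2)$ such that, for all large $k$,

$$R\big(x_k,J_k^T(c_k-w)\big)\ge\kappa_L\|c_k\|^\sigma\quad\text{whenever }\|w\|\le\tfrac12\|c_k\|.\tag{3.11}$$

If the error bound holds at all limit points, then we may take $\sigma=1$.

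**Lemma 3.8** *If $\mu_k$ is eventually constant, then $\{y_k\}$ is bounded, $\{f_k\}$ converges, $F_{\rm L}(x_{k_j},y_{k_j})\to0$, and every limit point of $\{x_k\}$ is a KKT point.*

*Proof* Let $m_i$ be the final value of $\mu_k$. Then $\omega_k\le W_i<\infty$ for all $k$, and Lemma 3.7 shows that $\{f_k\}$ converges. By Assumption 3.2(ii), $\{\widehat y_{k_j}\}$ is bounded. Since $Y_j\to\infty$, we have $y_{k_j}=\widehat y_{k_j}$ for large $j$, and (2.10) gives $F_{\rm L}(x_{k_j},y_{k_j})\to0$. This also proves the last claim if $\{x_k\}$ converges.

Otherwise, for each limit point $\bar x$, Lemmas 3.6 and 3.7 provide $\bar y$ with $F_{\rm AL}(\bar x,\bar y,m_i)=0$. Since $c(\bar x)=0$, it follows from (2.2) and (2.4) that $F_{\rm L}(\bar x,\bar y)=0$. □

### 3.3 Vanishing penalty parameter

In this subsection we suppose in addition that $\mu_k\to0$ and $Y<\infty$.

The first lemma replaces hypothesis (2.11). Its proof compares two rates. If the bound in (2.10) stays away from zero, then the update of $T_j$ forces $\log(1/\mu_{(j)})$ to grow at least like $2^j$. Steering cannot reduce $\mu$ that quickly.

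**Lemma 3.9** *At least one of the following holds.*

*(a) $\liminf_jT_j/\mu_{(j)}=0$.*

*(b) Along an infinite sequence of iterations $k$, there are tried values $\tilde\mu_k$ with $\chi_k(\tilde\mu_k)=0$ and $\|c_k\|/\tilde\mu_k\to0$.*

*Proof* Suppose that both fail. Then there is $\zeta\in(0,1]$ such that, for large $j$ and $k$, we have $T_j\ge\zeta\mu_{(j)}$ and

$$\|c_k\|\ge\zeta\mu\quad\text{for every tried }\mu\text{ with }\chi_k(\mu)=0.\tag{3.12}$$

By (2.9), $T_{j+1}\le\mu_{(j)}T_j$, so $T_{j+1}/\zeta\le(T_j/\zeta)^2$. Since $T_j\to0$ and $\mu_{(j)}\le T_j/\zeta$, it follows that

$$\log(1/\mu_{(j)})\ge2^j/C\quad\text{for large }j.\tag{3.13}$$

Next, let $\mu$ be rejected in iteration $k$ of a late stage $j$. Lemma 3.5 and (3.11) give $\|c_k\|^\sigma\le C\mu\omega_k$. If $\chi_k(\mu)>0$, they also give $t_j^\sigma\le C\mu\omega_k$, because $\mu\omega_k$ is bounded and $\sigma\ge1$. Furthermore, $\omega_k\le Y_{j+1}$, so $t_j\omega_k\to0$ by (3.4). A factor $t_j$ therefore absorbs $1/\omega_k$ and all constants. For large $j$, we obtain

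$$\gamma_\mu\mu\ge t_j(\|c_k\|/\zeta)^\sigma,\tag{3.14}$$

$$\gamma_\mu\mu\ge t_j^3\quad\text{if }\chi_k(\mu)>0.\tag{3.15}$$

We claim that

$$\mu_{(j)}\ge t_j^7\,\mu_{(j-1)}^\sigma\quad\text{for large }j.\tag{3.16}$$

We may assume that $t_j\le1$ and $\mu_{(j-1)}\le1$, so the claim is clear if no value is rejected in stage $j$. Otherwise, let $k$ be the last iteration of the stage with a rejection. Then $\mu_{(j)}=\mu_k$, and the last rejected value is $\mu_k/\gamma_\mu$. If all values rejected in iteration $k$ have $\chi_k(\mu)>0$, then (3.15) gives $\mu_k\ge t_j^3$.

If not, let $\mu^\circ$ be the largest value rejected in iteration $k$ with $\chi_k(\mu^\circ)=0$. By (3.12) and (3.14), $\mu_k\ge t_j(\mu^\circ)^\sigma$. There are three cases.

*Case 1: $\mu^\circ<\mu_{k-1}$.* Then (3.15) applies to $\mu^\circ/\gamma_\mu$. Hence $\mu^\circ\ge t_j^3$ and $\mu_k\ge t_j^7$.

*Case 2: $\mu^\circ=\mu_{k-1}$ and $k=k_{j-1}$.* Then $\mu^\circ=\mu_{(j-1)}$, so $\mu_k\ge t_j\mu_{(j-1)}^\sigma$.

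*Case 3: $\mu^\circ=\mu_{k-1}$ and $k>k_{j-1}$.* Then $y_k=y_{k-1}$, so $F_{\rm AL}(x_k,y_{k-1},\mu_{k-1})=0$. Since iteration $k-1$ did not end stage $j$, we must have $\|c_k\|>t_j$. Now (3.14) gives $\mu_k\ge t_j^3$.

This proves (3.16). Taking logarithms yields

$$\log(1/\mu_{(j)})\le\sigma\log(1/\mu_{(j-1)})+C(1+\epsilon)^j.$$

Both $\sigma$ and $1+\epsilon$ are less than $2$. Hence $\log(1/\mu_{(j)})=o(2^j)$, contradicting (3.13). □

Lemma 3.9 will supply one good subsequence. To treat every limit point, we strengthen Lemma 3.7 by dividing $\chi_k$ by $\mu_k$. The natural merit function $\mathcal L/\mu$ may jump by a large amount when $\mu$ is reduced. We therefore keep its quadratic penalty only for small violations, and continue it by a function whose slope does not depend on $\mu$.

**Lemma 3.10** *The sequence $\{f_k\}$ converges, and*

$$\sum_k\min\{1,\kappa_d\chi_k/\mu_k\}\,\|x_{k+1}-x_k\|<\infty.$$

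*Proof* Let $M$ bound $\|g\|$ on the convex hull of the iterates. Choose $K$ such that $\kappa_d(\frac49\kappa_LK-M)\ge M+1$, and define

$$b_i:=\max\{3m_iW_i,(Km_i)^{1/\sigma}\}\quad\text{and}\quad e_i:=b_i^2/m_i.$$

Lemma 3.3 and $\sigma<2$ imply that $\sum_ie_i<\infty$. For $p\ge0$, let

$$h(p):=\frac{Kp^{2-\sigma}}{2-\sigma},\qquad h_i(p):=\begin{cases}p^2/(2m_i)&\text{if }p\le b_i,\\ \frac12e_i+h(p)-h(b_i)&\text{if }p>b_i.\end{cases}$$

The inequality $Kb_i^{-\sigma}\le1/m_i$ has three consequences. The function $\psi\mapsto h_i(\sqrt{2\psi})$ is concave, $h_i$ is Lipschitz continuous with constant $b_i/m_i$, and $h(b_i)\le Ce_i$. Our merit function is

$$V_i(x,y):=f(x)+h_i(\|c(x)-m_iy\|)-\tfrac12m_i\|y\|^2.$$

We have $|h_i-h|\le Ce_i$, and $h$ is increasing and subadditive. Since $m_iW_i\le b_i/3$, it follows that

$$|V_i(x,y)-f(x)-h(\|c(x)\|)|\le Ce_i\quad\text{whenever }\|y\|\le W_i.\tag{3.17}$$

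Fix a large $k$, and let $\mu_k=m_i$ and $\mu_{k+1}=m_{i'}$. We pass from $V_i(x_k,y_k)$ to $V_{i'}(x_{k+1},y_{k+1})$ in three moves.

*Change in $x$.* Put $w:=\mu_ky_k$, $\psi(x):=\frac12\|c(x)-w\|^2$, and $p:=\|c_k-w\|$. Up to a constant, $\mathcal L(\cdot,y_k,\mu_k)$ equals $\mu_kf+\psi$. Let $\xi:=1/\mu_k$ if $p\le b_i$, and $\xi:=Kp^{-\sigma}$ otherwise, so that $0<\mu_k\xi\le1$. Concavity and (3.8) give

$$\begin{aligned}V_i(x_{k+1},y_k)-V_i(x_k,y_k)&\le f_{k+1}-f_k+\xi\big(\psi(x_{k+1})-\psi(x_k)\big)\\&\le\big[(1-\mu_k\xi)M-\kappa_d\xi\chi_k\big]\,\|x_{k+1}-x_k\|.\end{aligned}$$

If $p\le b_i$, the bracket equals $-\kappa_d\chi_k/\mu_k$. If $p>b_i$, then $\|w\|\le p/3$, so $\|c_k\|\ge2p/3\ge2\|w\|$. In that case (2.3) and (3.11) give $\chi_k\ge\frac49\kappa_Lp^\sigma-M\mu_k$. Hence $\xi\chi_k\ge\frac49\kappa_LK-M$, and the bracket is at most $-1$.

*Change in $y$.* This occurs only if $k+1=k_j$, so $\|c_{k+1}\|\le t_j$. Both $y_k$ and $y_{k+1}$ have norm at most $\min\{W_i,Y_{j+1}\}$. If $\|c_{k+1}-m_iy\|\le b_i$ for both of them, then $V_i$ changes by exactly $(y_k-y_{k+1})^Tc_{k+1}$. Otherwise $b_i\le\frac32t_j$, and $V_i$ changes by at most

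$$(b_i+m_iW_i)\|y_{k+1}-y_k\|\le2t_j\|y_{k+1}-y_k\|.$$

In both cases the increase is at most $4t_jY_{j+1}$, which is summable by (3.4).

*Change in $\mu$.* If $i'\ne i$, then (3.17) bounds the increase by $C(e_i+e_{i'})$. Each index occurs in at most two such changes, so these increases are summable.

By (3.17), the merit values are bounded below. Summing the three estimates shows that they converge and that the stated series is finite. Since $c_k\to0$ and $e_i\to0$, (3.17) also shows that $\{f_k\}$ converges. □

The error bound does not make every AKKT point a KKT point. For example, consider minimizing $[x]_2$ subject to $[x]_1=0$ and $[x]_1[x]_2=0$, at the origin. The next lemma gives a growth condition on the multipliers that is sufficient.

**Lemma 3.11** *Let the error bound hold at $\bar x\in\mathcal F$. Consider a sequence of triples $(x,\lambda,\mu)\in B\times\mathbb R^m\times(0,1]$ along which $x\to\bar x$,*

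$$R\big(x,\mu\nabla_x\ell(x,\lambda)\big)/\mu\to0,\tag{3.18}$$

$$(1+\|\lambda\|)^2(\|c(x)\|+\mu)\to0.\tag{3.19}$$

*Then $\bar x$ is a KKT point.*

*Proof* Let $\Lambda:=1+\|\lambda\|$, $\hat x:=P[x-\mu\nabla_x\ell(x,\lambda)]$, and $e:=\|c(\hat x)\|$. Then $\|\hat x-x\|=o(\mu)$ and $\Lambda^2e\to0$. Let $U$ be the closed unit ball about $\bar x$. Choose $L>0$ such that, for every $\lambda$, $\nabla_x\ell(\cdot,\lambda)$ is Lipschitz continuous on $U$ with constant $L\Lambda$. By (2.5),

$$\nabla_x\ell(\hat x,\lambda)^T(z-\hat x)\ge-\zeta\|z-\hat x\|\quad\text{for all }z\in B,$$

where $\zeta:=(\mu^{-1}+L\Lambda)\|\hat x-x\|\to0$. Hence, for $z\in\mathcal F\cap U$,

$$f(z)=\ell(z,\lambda)\ge f(\hat x)-\Lambda e-\zeta\|z-\hat x\|-\tfrac12L\Lambda\|z-\hat x\|^2.\tag{3.20}$$

Let $z$ minimize $\tilde f:=f+L\Lambda\|\cdot-\hat x\|^2$ over $\mathcal F\cap U$, and put $d:=\|z-\hat x\|$. Comparison with a feasible point within $Ce$ of $\hat x$ gives $f(z)+L\Lambda d^2\le f(\hat x)+C\Lambda e$. Combining this with (3.20) and multiplying by $\Lambda$, we obtain

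$$\tfrac12L(\Lambda d)^2\le\zeta\Lambda d+C\Lambda^2e.$$

Thus $\Lambda d\to0$. It follows that $z\to\bar x$ and $\nabla\tilde f(z)\to g(\bar x)$.

We finish by exact penalization [10]. Eventually $z$ is a local minimizer of $\tilde f$ on $\mathcal F$, and $\tilde f$ is Lipschitz continuous near $z$ with constant $\|g(\bar x)\|+1$. Compare any nearby point of $B$ with a nearest feasible point and use the error bound. This shows that $z$ locally minimizes $\tilde f+K'\|c\|$ on $B$, with $K'$ independent of the triple. Hence $J(z)^T\tilde\lambda-\nabla\tilde f(z)\in N_B(z)$ for some $\tilde\lambda$ with $\|\tilde\lambda\|\le K'$. Passing to the limit along a subsequence completes the proof. □

**Lemma 3.12** *Every limit point $\bar x$ of $\{x_k\}$ is an AKKT point. If the error bound holds at $\bar x$, then $\bar x$ is a KKT point.*

*Proof* We construct triples $(x,\lambda,\mu)$ that satisfy (3.18), where the points $x$ are iterates tending to $\bar x$ and $\mu\to0$. The sequence will be of one of two types:

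- Type I: $\lambda=\pi(x,y,\mu)$ for vectors $y$ with $\mu(1+\|y\|)^3\to0$.
- Type II: (3.19) holds.

We use repeatedly that $\mu\omega_k^3\to0$ for the values $\mu$ tried in iteration $k$, by Lemma 3.3.

If $\{x_k\}$ does not converge, then Lemmas 3.6 and 3.10 give a subsequence with $x_k\to\bar x$ and $\chi_k/\mu_k\to0$. By (2.2), the triples $(x_k,\pi(x_k,y_k,\mu_k),\mu_k)$ satisfy (3.18) and are of type I.

If $x_k\to\bar x$, we apply Lemma 3.9. In case (b), (2.2) and (2.3) give

$$R\big(x_k,\tilde\mu_k\nabla_x\ell(x_k,y_k)\big)\le\|J_k^Tc_k\|=o(\tilde\mu_k),$$

and the triples $(x_k,y_k,\tilde\mu_k)$ are of type II.

In case (a), take stages along which $T_j/\mu_{(j)}\to0$. Put $k:=k_j-1$, $x:=x_{k+1}$, and $\mu:=\mu_k\le1$. If $\|F_{\rm AL}(x,y_k,\mu)\|\le T_j$ infinitely often, then $\lambda:=\pi(x,y_k,\mu)$ gives triples of type I. Otherwise, take $\lambda:=\widehat y_{k+1}$. For large $j$, (2.8) and (2.4) give

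$$R\big(x,\mu\nabla_x\ell(x,\lambda)\big)\le\|F_{\rm L}(x,\lambda)\|\le T_j<\|F_{\rm AL}(x,y_k,\mu)\|.$$

This proves (3.18), and by (2.2) it shows that $\lambda\ne\pi(x,y_k,\mu)$. Assumption 3.2(ii) then gives $\|\lambda\|\le\omega_k\le Y_{j+1}$. Since $\|c(x)\|\le t_j$, the triples are of type II by (3.4).

In every case, (3.18) and (2.4) give $F_{\rm L}(x,\lambda)\to0$. As $\bar x$ is feasible by Lemma 3.7, it is an AKKT point.

Now let the error bound hold at $\bar x$. For triples of type I, Lemma 3.1 and (2.3) give

$$\kappa\|c(x)\|\le\|F_{\rm FEAS}(x)\|\le\|F_{\rm AL}(x,y,\mu)\|+C\mu(1+\|y\|)\le C\mu(1+\|y\|).$$

Hence $\|\lambda\|\le C(1+\|y\|)$, and (3.19) follows. Lemma 3.11 therefore applies to both types. □

### 3.4 Overall global convergence result

The preceding lemmas yield our main theorem.

**Theorem 3.13** *Suppose that Assumptions 3.1 and 3.2 hold and that $Y<\infty$. Suppose also that Assumption 3.3 holds, as it does if at each feasible limit point either $c$ is locally subanalytic or the error bound holds. Then exactly one of the following is true.*

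*(i) Every limit point of $\{x_k\}$ is an infeasible stationary point.*

*(ii) $\mu_k$ is eventually constant, $\{y_k\}$ is bounded, and every limit point of $\{x_k\}$ is a KKT point.*

*(iii) $\mu_k\to0$, and every limit point of $\{x_k\}$ is an AKKT point. Each limit point at which the error bound or the cone-continuity property holds is a KKT point.*

*In cases (ii) and (iii), $c_k\to0$ and $\{f_k\}$ converges.*

*Proof* The sufficient conditions for Assumption 3.3 are given by Lemma 3.1. With finitely many stages, Lemma 3.2 gives (i). With infinitely many, Lemma 3.7 gives $c_k\to0$. Then Lemma 3.8 applies if $\mu_k$ is eventually constant, and Lemmas 3.10 and 3.12 apply otherwise. The statement on the cone-continuity property follows from [5]. □

Under the error bound, the safeguard on the multipliers is unnecessary, and the multipliers stored by the algorithm certify optimality.

**Corollary 3.14** *Suppose that Assumptions 3.1 and 3.2 hold, that $Y\in(0,\infty]$, and that the error bound holds at each feasible limit point of $\{x_k\}$. Then either every limit point is an infeasible stationary point, or every limit point is a KKT point and*

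$$\liminf_{k\to\infty}\big(\|F_{\rm L}(x_k,y_k)\|+\|c_k\|\big)=0.\tag{3.21}$$

*In the latter case, if the MFCQ holds at all limit points, then a subsequence of $\{(x_k,y_k)\}$ converges to a KKT pair.*

*Proof* Assumption 3.3 holds by Lemma 3.1, and Sect. 3.2 allows $Y=\infty$. By Lemmas 3.2 and 3.8, for the first claim we need only consider infinitely many stages with $\mu_k\to0$. In this case (3.11) holds with $\sigma=1$.

We first show that, for some $K_c$,

$$\|c_{k+1}\|\le K_c\mu_k\omega_k\quad\text{for all large }k.\tag{3.22}$$

From (3.8),

$$v_k-v_{k+1}\ge(\kappa_d\chi_k-C\mu_k\omega_k)\|x_{k+1}-x_k\|.$$

So $v_{k+1}>v_k$ implies $\chi_k\le C\mu_k\omega_k$. For large $k$, both $\|s_k\|$ and $\|c_k\|$ are then at most $C\mu_k\omega_k$, the latter by (3.5) and (3.11). Thus, for a suitable $K_c$,

$$\|c_{k+1}\|\le\max\{\|c_k\|,K_c\mu_k\omega_k\}.$$

If $\mu_k<\mu_{k-1}$, then Lemma 3.5 and (3.11) give $\|c_k\|\le K_c\mu_k\omega_k$, after enlarging $K_c$. If $\mu_k=\mu_{k-1}$, then $\mu_k\omega_k\ge\mu_{k-1}\omega_{k-1}$. Induction from a late iteration with $\mu_k<\mu_{k-1}$ proves (3.22).

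By (3.22) and Assumption 3.2(ii), both $\|\widehat y_{k_j}\|$ and $\omega_{k_j}$ are at most $(1+K_c)\omega_{k_{j-1}}$ for large $j$. Hence

$$\|\widehat y_{k_j}\|=O\big((1+K_c)^j\big)=o(t_{j-1}^{-\epsilon}).$$

It follows that $y_{k_j}=\widehat y_{k_j}$ for large $j$. It also follows that a run with $Y=\infty$ is generated as well by a sufficiently large finite $Y=Y_1$. Theorem 3.13 and Lemma 3.9 therefore apply, and all limit points are KKT points.

In case (a) of Lemma 3.9, (3.21) follows from (2.10). In case (b), it follows from $\|F_{\rm L}(x_k,y_k)\|\le\|J_k^Tc_k\|/\tilde\mu_k$, which holds by (2.2)–(2.4).

Finally, take a subsequence that realizes (3.21) and has $x_k\to\bar x$. With $d_k:=F_{\rm L}(x_k,y_k)$, we have $J_k^Ty_k-g_k-d_k\in N_B(x_k+d_k)$. If $\{y_k\}$ were unbounded along it, then division by $\|y_k\|$ would produce a unit vector $\bar y$ with $J(\bar x)^T\bar y\in N_B(\bar x)$. This contradicts the MFCQ, so a further subsequence converges to a KKT pair. □

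Theorem 3.13 improves on [13, Theorem 3.14] in two respects. Case (iii) no longer requires (2.11), and cases (ii) and (iii) describe all primal limit points instead of the primal-dual limit points of a subsequence, which need not exist. In return, Assumption 3.2 restricts options that [13] leaves free, and Assumption 3.3 restricts the constraints. Unlike (2.11), both can be ensured before the algorithm is run.

## 4 Illustrative examples

### 4.1 Failure of the earlier hypothesis

Let $f(x)=\frac12x^2$ and $c(x)=x$ on $B=\mathbb R$. Take $x_0=y_0=\delta=\delta_0=1$ and any $\epsilon\in(0,1)$. Solve the subproblems exactly, and let $\widehat y_{k+1}=\pi(x_{k+1},y_k,\mu_k)$.

The model is exact, so $\rho_k=1$ and $\delta_k\ge1$. If $x_k,y_k\in(0,1]$, then the minimizer $\mu y_k/(1+\mu)$ of $\mathcal L(\cdot,y_k,\mu)$ lies in $(0,1]$. Its distance from $x_k$ is $\chi_k(\mu)/(1+\mu)<1$, so it lies in the trust region. It satisfies (2.6) for small $\mu$. Thus

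$$x_{k+1}=\frac{\mu_ky_k}{1+\mu_k}=\pi(x_{k+1},y_k,\mu_k),$$

and (2.7) holds with left side zero. The iterates and multipliers stay in $(0,1]$, and the algorithm does not stop.

There are no infeasible stationary points, so there are infinitely many stages, and

$$\prod_{i=1}^j\frac{\mu_{(i)}}{1+\mu_{(i)}}=y_{k_j}=x_{k_j}\le t_j.$$

Under (2.11), the left side would be at least $\exp(-Cj^2)$. This is impossible, since $\log(1/t_j)$ grows geometrically. Hence (2.11) fails, and in particular $\mu_k\to0$. So [13, Theorem 3.14] makes no assertion of optimality for this run, whereas Corollary 3.14 applies.

### 4.2 Sharpness of the condition on the exponent

Let $\epsilon\ge1$, and consider the linear problem

$$\text{minimize}\ -[x]_2\quad\text{subject to}\quad\tfrac12[x]_1=0,\quad[x]_2\le2.$$

The MFCQ holds at every feasible point, and the only KKT point is $(0,2)$. Use Cauchy steps, $\widehat y_{k+1}=y_k$, and

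$$\gamma_\mu=\gamma_t=\tfrac14,\quad\gamma_T=\varepsilon_r=\mu_{-1}=\tfrac12,\quad\delta=\delta_0=T_1=Y=Y_1=1,\quad t_0=t_1=\tfrac1{16}.$$

Start from $x_0=(\frac12,0)$ and $y_0=-1$. We show by induction that, in iteration $k$ of stage $j$,

$$c_k=4^{-k-1}>t_j,\qquad\mu_k=2c_k,\qquad y_k=-1,\qquad T_j\ge10t_j.$$

The gradient of $\mathcal L$ is $a=(\frac12(c_k+\mu),-\mu)$. For the values of $\mu$ below, $\|a\|<1\le\delta_k$ and the bound is inactive. The model is exact and its Hessian has norm $\frac14$. Hence $\bar r_k=(-\frac12c_k,0)$ and $\bar s=-a$, with

$$c(x_k+\bar r_k)=\tfrac34c_k\quad\text{and}\quad c(x_k+\bar s)=\tfrac14(3c_k-\mu).$$

For $k\ge1$, the first value tried is $8c_k$. It increases the violation and is rejected, because $c_k>t_j$. The value $2c_k$, which is the first one tried when $k=0$, is accepted and gives $c_{k+1}=c_k/4$. Condition (3.1) holds with $\kappa_s=1$, since

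$$\Delta q(\bar s;\mu)\ge\tfrac78\|a\|^2\ge\|a\|\|\bar r_k\|\ge\Delta q(\bar r_k;\mu).$$

Next, $\pi(x_{k+1},y_k,\mu_k)=-\frac98$ and $\|F_{\rm L}(x_{k+1},y)\|^2=1+y^2/4$, so $\widehat y_{k+1}=-1$ satisfies (2.7). Since $\|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|\le10c_{k+1}$, stage $j$ ends as soon as $c_{k+1}\le t_j$. At that moment $c_{k+1}>t_j/4\ge t_{j+1}$ and $\mu_k>2t_j$. Because $\epsilon\ge1$,

$$T_{j+1}\ge t_jT_j\ge10t_j^2\ge10t_{j+1}.$$

This completes the induction.

The iterates converge to $(0,\sum_k\mu_k)=(0,\frac23)$. This point is feasible but is not an AKKT point. All hypotheses of Theorem 3.13 other than $\epsilon<1$ are satisfied.

## 5 Conclusion

Under Assumptions 3.1–3.3, the adaptive AL trust region method of [13] needs no limit on its penalty reductions and no switch to a traditional method. Unless all of its limit points are infeasible stationary points, they are all AKKT points, and they are KKT points wherever the error bound holds. For $\epsilon<1$ and the stated choices of steps and multiplier estimates, this settles the question left open in [13] about optimality under the MFCQ. For $\epsilon\ge1$ the conclusion is false.

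The proof relies on the factor $\min\{1,\mu_k\}$ in the update of $T_j$. It therefore does not cover the line search method as stated in the detailed version of [12], which omits that factor. We also make no claim for constraints that violate the Hölder step condition, or for $Y=\infty$ when the error bound fails.
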